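# Fair Matchings versus Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a complete bipartite graph with $n$ vertices on each side, where every vertex gives its neighbors ranks between $1$ and $r$, ties allowed. The signature of a perfect matching records, for each $k$, how many vertices get a partner of rank at most $k$. The signature of a fair matching is lexicographically at least the expected signature of any lottery. We ask whether a single matching can keep up with a lottery in *all* coordinates at once.

For the uniform lottery this is possible up to an additive $O(\log r)$, independent of $n$, and this is optimal when ties are allowed. More generally, a lottery that uses every edge with probability at least $\varepsilon/n$ can be replaced by one perfect matching with error $O(\varepsilon^{-1}\log r)$. This is optimal up to a factor $O(\sqrt{\log(\varepsilon^{-1}\log r)})$ when ties are allowed, $\varepsilon\le 1/8$ and $r$ is at least a large constant times $\varepsilon^{-3}$. Both matchings can be found in expected polynomial time.

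Fair matchings themselves can fall far behind. For complete strict lists we determine, up to an additive constant, their worst-case average rank, $3n/4$, and the worst-case rank in their $j$-th best-off couple, $\sqrt{(n^2+j^2)/2}$.

**Keywords and phrases** Matching with Preferences, Fair Matchings, Signatures, Random Assignment, Discrepancy

## 1 Introduction

Let $G=(A\cup B,E)$ be a complete bipartite graph with $|A|=|B|=n$. We call the vertices of $A$ *rows* and those of $B$ *columns*. Every vertex gives each neighbor a rank in $\{1,\dots,r\}$, where $r\ge2$ and rank 1 is best. The lists are *strict* if $r=n$ and every vertex uses each rank once. A *lottery* is a doubly stochastic matrix $x\in\mathbb R^E$, that is, the matrix of edge probabilities of a random perfect matching. We identify a perfect matching with its 0/1 matrix, and write $U$ for the uniform lottery, whose entries are all $1/n$.

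▶ **Definition 1.** For an edge $e$ and $1\le k<r$, let $v_e(k)\in\{0,1,2\}$ be the number of endpoints of $e$ that give the other endpoint rank at most $k$. The *signature* of a lottery $x$ is $N(x)=\sum_e x_ev_e\in\mathbb R^{r-1}$, with coordinates $N_k(x)$. A perfect matching $M$ is *fair* if it maximizes $(N_{r-1}(M),\dots,N_1(M))$ lexicographically.

These are the notions of Huang, Kavitha, Mehlhorn and Michail [10], specialized to complete lists. By averaging, the signature of a fair matching is lexicographically at least that of any lottery. But a lexicographic comparison is settled by one coordinate and promises nothing about the later ones. So it is natural to ask: *is there a matching that does as well as drawing lots, at every rank simultaneously?*

For strict lists $N_k(U)=2k$. This is also the signature of every perfect matching when all vertices on a side have the same list. The question then asks whether unanimous preferences are the worst case in every coordinate. We answer it up to a logarithmic term, using two techniques.

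**A halving technique.** We find a perfect matching $M$ with
$$|N_k(M)-N_k(U)|=O\big(\log(1+\min\{k,r-k\})\big)\quad\text{for all }k.$$
Moreover, $M$ can be drawn so that every edge has probability exactly $1/n$ (Theorem 7). In particular, every instance with complete strict lists has a perfect matching that gives at least $2k-O(\log(k+1))$ vertices one of their top $k$ choices, for every $k$. The algorithm repeatedly splits complete bipartite graphs in two. Splitting large graphs turns out to be cheap, and the errors of the $\log n$ levels form a geometric series.

**A cutting technique.** Other lotteries may put most of their weight on long cycles, which halving cannot handle. If $x_e\ge\varepsilon/n$ for all $e$, we use the uniform part of $x$ to pay for cutting these cycles. This gives a perfect matching with $\|N(M)-N(x)\|_\infty=O(\varepsilon^{-1}\log r)$ (Theorem 10). Thus, once the convex hull of all signatures is shrunk by a factor $1-\varepsilon$ towards $N(U)$, each of its points is this close to the signature of a matching.

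**Limits.** There are lists with ties for which every perfect matching falls short of $U$ by $\frac12\log_2 r-O(1)$ in some coordinate (Theorem 12). So the bound of Theorem 10 has the right order in $r$ for every fixed $\varepsilon$. The product $\varepsilon^{-1}\log r$ is also nearly necessary, in the range stated in the abstract (Theorem 13). For strict lists we do not know whether any error is needed.

Fair matchings do not have these guarantees. With strict lists, the unique fair matching can give *every* vertex a partner of rank $n/\sqrt2-O(1)$. Theorems 14 and 15 give the worst cases.

### 1.1 Background

Rank-maximal matchings [11] and fair matchings [10] optimize the signature lexicographically. Featherstone [8] compares one-sided assignments by coordinatewise dominance of their rank distributions. Budish, Che, Kojima and Milgrom [5] show that a lottery can be implemented while keeping quotas that form two laminar families. In our problem the rows and columns already use up both families, and the rank thresholds come on top.

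The closest results concern matchings that represent the colors of an edge coloring fairly, a problem raised for $K_{n,n}$ by Aharoni et al. [1]. Hogan, Scott and Tsarev [9, Theorem 1.9] label the edges of $K_{n,n}$ by vectors in the $\ell_1$ unit ball of $\mathbb R^r$. They find a perfect matching whose label sum is within $O(r^2)$ of the average in the $\ell_1$ norm. This gives error $O(r^2)$ for $N(U)$. A uniformly random matching has error $O(\sqrt{n\log r})$ by standard concentration. These are the best earlier bounds we know. Note that a constant error for the number of vertices at each single rank would still allow an error of order $r$ in the cumulative counts $N_k$.

For general lotteries, Arora, Frieze and Kaplan [2] and Chekuri, Vondrák and Zenklusen [6] merge matchings in pairs by cutting alternating cycles. Their errors are of Chernoff type, so they grow with the size of the coordinate. We borrow this merging scheme. We also borrow from [9] the idea of taking a random bipartition and then treating one class at a time.

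Our rounding lemma uses the partial coloring theorem of Lovett and Meka [14], in the way that Spencer, Srinivasan and Tetali [17] treat prefixes of permutations. It also uses the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [13], with cardinality constraints as in Doerr [7]. Our lower bounds use Haar functions, a standard tool in discrepancy theory. For the related logarithmic lower bound for three permutations, see [16].

Removing the error altogether for strict lists would imply a statement of Ryser type (compare [15]). Take a Latin square $\Lambda$ of even order. Let $a$ give $b$ rank $\Lambda_{ab}$, and let $b$ give $a$ rank $n+1-\Lambda_{ab}$. All perfect matchings have the same total rank, so the inequalities $N_k(M)\ge2k$ must all be equalities. Then $M$ is a diagonal with exactly two cells from each symbol pair $\{s,n+1-s\}$.

*Organization of the paper.* Section 2.1 proves the rounding lemma and Section 2.2 treats the uniform lottery. Section 3 treats general lotteries. Section 4 has the lower bounds, and Section 5 analyzes fair matchings. Running times count arithmetic operations on real numbers. All implied constants are absolute.

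## 2 Our halving technique for the uniform lottery

For $f\in\mathbb R^{r-1}$, set $f(0)=0$ and define the *variation*
$$\operatorname{var}(f)=\sum_{k=1}^{r-1}|f(k)-f(k-1)|.$$
This is a norm. We have $\|f\|_\infty\le\operatorname{var}(f)$, and $\operatorname{var}(v_e)\le2$ for every edge $e$. We write
$$\ell(k)=\log_2(1+\min\{k,r-k\})\ge1 .$$

### 2.1 Rounding vectors of bounded variation

We use the following theorem of Lovett and Meka, in the deterministic form of Levy, Ramadas and Rothvoss [12, Theorem 1], applied to the vectors $\pm u_j$.

▶ **Theorem 2** ([12, 14]). *There is a constant $c_0$ with the following property. Let $y\in[-1,1]^m$, $u_1,\dots,u_t\in\mathbb R^m$ and $\lambda_1,\dots,\lambda_t\ge0$ satisfy $\sum_j e^{-\lambda_j^2/16}\le m/64$. Then one can find in polynomial time a vector $y'\in[-1,1]^m$ with at least $m/2$ coordinates in $\{-1,1\}$, such that $|\langle u_j,y'-y\rangle|\le c_0\lambda_j\|u_j\|_2$ for all $j$.*

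The point of the next lemma is that its bound improves when the vectors have small entries, even if their variation is not small.

▶ **Lemma 3.** *Let $0<\delta\le V$, and let finitely many vectors $f_i$ satisfy $\operatorname{var}(f_i)\le V$ and $\|f_i\|_\infty\le\delta$. There are signs $\chi_i\in\{-1,1\}$ such that*
$$\Big|\sum_i\chi_if_i(k)\Big|=O\big(\sqrt{V\delta}\,\ell(k)\big)\quad\text{for all }k .$$
*They can be found in time polynomial in the input size and $V/\delta$.*

**Proof.** Scale so that $V=1$. Start with $y=0$, and call $i$ *floating* if $|y_i|<1$. While there are $m\ge256$ floating indices, we apply Theorem 2 to them as follows.

Extend each floating $f_i$ to $[0,r-1]$ by linear interpolation, and put $\tau(t)=\sum_i\int_0^t|f_i'|\le m$. Every $f_i$ is constant wherever $\tau$ is constant. So we may regard the $f_i$ as functions of $s=\tau(t)\in[0,m]$, constant beyond $\tau(r-1)$. In this parameter,
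$$\sum_i|f_i(s)-f_i(s')|\le|s-s'| .$$

Let $q=\lfloor m/256\rfloor$, and let $J\ge0$ be the least integer with $2^{-J}\le\sqrt\delta$. For $0\le j\le J$, divide $[0,m]$ into $q2^j$ equal intervals of *level $j$*. Each has length at most $2^{9-j}$. We impose two kinds of constraints.

- For each interval $[s,s']$ of level $j$, take $u=(f_i(s')-f_i(s))_i$ with $\lambda=\sqrt{32j}$. Since $\|u\|_1\le2^{9-j}$ and $\|u\|_\infty\le2\delta$, we have $\|u\|_2\le2^{5-j/2}\sqrt\delta$.
- For each original coordinate $k$ with $\min\{k,r-k\}\le q$, take $u=(f_i(k))_i$ with $\lambda=0$.

The sum in Theorem 2 is at most $q\sum_{j\ge0}(2/e^2)^j+2q\le4q\le m/64$, so the theorem applies.

Any interval $[0,s]$ is a union of intervals of level 0, at most one interval of each level $1,\dots,J$, and a remainder of length at most $2^{9-J}$. The intervals of level 0 have $\lambda=0$. Hence this round changes every coordinate of $\sum_iy_if_i$ by at most
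$$\sum_{j\ge1}c_0\sqrt{32j}\;2^{5-j/2}\sqrt\delta+2\cdot2^{9-J}=O(\sqrt\delta).$$
Coordinate $k$ does not change at all unless $m<256\min\{k,r-k\}$. Each round at least halves $m$, so coordinate $k$ changes in $O(\ell(k))$ rounds.

Finally, round the fewer than 256 remaining floating indices arbitrarily. This costs at most $512\delta\le512\sqrt\delta$. ◀

▶ **Lemma 4.** *Let the vectors $f_i$ be as in Lemma 3. Suppose the indices are partitioned into groups, and the numbers $z_i\in[0,1]$ have an integer sum on each group. There is a random 0/1 vector $Z$ with $\mathbb EZ=z$ which always has the same group sums as $z$ and always satisfies*
$$\Big|\sum_i(Z_i-z_i)f_i(k)\Big|=O\big(\sqrt{V\delta}\,\ell(k)\big)\quad\text{for all }k .$$
*It can be sampled in time polynomial in the input size and $V/\delta$.*

**Proof.** Let $t$ be least such that $2^t$ is at least the number of indices. Order each group, let $S_i$ be its partial sums, and draw $\omega$ uniformly from $[0,1)$. Replace $z_i$ by
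$$2^{-t}\big(\lfloor2^tS_i+\omega\rfloor-\lfloor2^tS_{i-1}+\omega\rfloor\big).$$
This rounds each $z_i$ up or down to a multiple of $2^{-t}$, without bias, and keeps the group sums. It causes error at most $\delta$.

Now do the following for $j=t,\dots,1$. All entries are multiples of $2^{-j}$, and each group contains an even number of odd multiples. Pair these within their groups. Apply Lemma 3 to the vectors $f_i-f_{i'}$ of all pairs $(i,i')$, and multiply all the resulting signs by one uniformly random sign. For a pair with sign $\chi$, add $\chi2^{-j}$ to $z_i$ and subtract it from $z_{i'}$.

The entries stay in $[0,1]$ and become multiples of $2^{1-j}$. Expectations and group sums are unchanged. The error of this step is $O(2^{-j}\sqrt{V\delta}\,\ell(k))$, and we sum over $j$. ◀

### 2.2 Our main algorithm

A *block* of size $s$ is a pair $(A',B')$ of $s$ rows and $s$ columns. Let $U(A',B')$ have entries $1/s$ on $A'\times B'$ and $0$ elsewhere. We extend $N$ linearly to such matrices.

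▶ **Lemma 5.** *Let $(A',B')$ be a block of size $s\ge2$. In expected polynomial time we can partition $A'$ into sets $A_1,A_2$ of sizes $\lfloor s/2\rfloor,\lceil s/2\rceil$ so that, for every $b\in B'$, the vector*
$$g_b=\frac1{|A_1|}\sum_{a\in A_1}v_{ab}-\frac1{|A_2|}\sum_{a\in A_2}v_{ab}$$
*satisfies $\operatorname{var}(g_b)\le4$ and $\|g_b\|_\infty=O(s^{-1/3})$.*

**Proof.** The bound on the variation holds for every partition. Choose the partition uniformly at random. Fix $b$, $k$ and one of the two parts. By Hoeffding's inequality for sampling without replacement, the average of $v_{ab}(k)$ over this part differs from the average over $A'$ by more than $cs^{-1/3}$ with probability at most $2\exp(-c^2s^{1/3}/6)$.

For fixed $b$, the tuple $(v_{ab}(k))_{a\in A'}$ takes at most $2s+1$ values as $k$ varies. So there are at most $2s(2s+1)$ distinct events to avoid. For a large constant $c$, all are avoided with probability at least $1/2$. We repeat until this happens. ◀

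Section 3 will need the algorithm for many weighted blocks at once, so we state it in that form. The input is a list of blocks $(A^t,B^t)$ with weights $w_t\in[0,w]$. The blocks may overlap, and each is treated as a separate copy.

For $j=\lceil\log_2n\rceil$ down to $1$, do the following.

1. Take all current blocks whose size $s$ lies in $(2^{j-1},2^j]$. Split the rows of each by Lemma 5.
2. For each such block and each of its columns $b$, create an index with value $z_b=|A_1|/s$ and vector $w_tg_b$. The columns of a block form one group. Apply Lemma 4 once, to all these indices together.
3. Replace each such block by $(A_1,B_1)$ and $(A_2,B_2)$, where $B_1=\{b:Z_b=1\}$ and $B_2=B'\setminus B_1$. Both inherit the weight $w_t$.

The group sums give $|B_1|=|A_1|$, and the new blocks have size at most $2^{j-1}$. At the end all blocks are single edges. Those descending from $(A^t,B^t)$ form a perfect matching $M_t$ of that block.

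▶ **Lemma 6.** *We have $\mathbb EM_t=U(A^t,B^t)$ for every $t$, and always*
$$\Big|\sum_tw_t\big(N_k(M_t)-N_k(U(A^t,B^t))\big)\Big|=O(w\,\ell(k))\quad\text{for all }k .$$

**Proof.** Consider one split, and condition on the partition of the rows. For $a\in A_1$, the entry $(a,b)$ changes from $1/s$ to $Z_b/|A_1|$. For $a\in A_2$, it changes to $(1-Z_b)/|A_2|$. Both have expectation $1/s$, which proves the first claim. The same formulas give
$$N(U(A_1,B_1))+N(U(A_2,B_2))-N(U(A',B'))=\sum_{b\in B'}(Z_b-z_b)g_b .$$
In iteration $j$, Lemma 4 applies with $V=4w$ and $\delta=\Theta(w2^{-j/3})$. So this iteration changes coordinate $k$ of the weighted sum by $O(w2^{-j/6}\ell(k))$. These bounds form a geometric series. ◀

Taking the single block $(A,B)$ with weight 1 gives our first theorem.

▶ **Theorem 7.** *For complete lists with ties allowed, one can sample in expected polynomial time a perfect matching $M$ that contains each edge with probability exactly $1/n$ and always satisfies*
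$$|N_k(M)-N_k(U)|=O\big(\log(1+\min\{k,r-k\})\big)\quad\text{for all }1\le k<r .$$

▶ **Corollary 8.** *For complete strict lists there is a perfect matching with $N_k(M)=2k\pm O(\log(1+\min\{k,n-k\}))$ for all $1\le k<n$.*

## 3 General lotteries: our cutting technique

We will write a lottery as a combination of perfect matchings and merge these in pairs. To merge two matchings, we cut their alternating cycles by removing about a $1/L$ fraction of the rows. The freed vertices are then rematched by Lemma 6. The difficulty is that the signature of the rematched part depends *quadratically* on where we cut. A random two-coloring makes the dependence bilinear, so that Lemma 4 can be applied to one color at a time.

▶ **Lemma 9.** *Let $L\ge1$ be an integer. For each $t$ in a finite set, let $M_t,M_t'$ be perfect matchings and let $y_t=\theta_tM_t+(1-\theta_t)M_t'$, where $\theta_t\in[0,1]$. Let $w_t\in[0,w]$ be weights with $\sum_tw_t=1$. In expected polynomial time we can find perfect matchings $\widehat M_t$ such that*
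$$\Big\|\sum_tw_tN(\widehat M_t)-\Big(1-\frac1L\Big)\sum_tw_tN(y_t)-\frac1LN(U)\Big\|_\infty=O\big(1+(\sqrt w+wL)\log r\big).$$

**Proof.** We describe four steps for one pair and drop the index $t$. Each step is performed for all pairs together: in each use of Lemma 4 we pool the indices of all pairs, and multiply the vectors of pair $t$ by $w_t$.

Number the vertices so that $M=\{(a_i,b_i)\}$ and $M'=\{(a_i,b_{\sigma(i)})\}$, where every cycle of $\sigma$ has the form $p\to p+1\to\dots\to p'\to p$. Put
$$c_{ij}=\theta\,v_{a_ib_j}+(1-\theta)\,v_{a_ib_{\sigma(j)}} .$$
Then $\operatorname{var}(c_{ij})\le2$, and
$$\sum_ic_{ii}=N(y),\qquad \frac1n\sum_{i,j}c_{ij}=N(U).$$
Let $q=\lfloor n/(2L)\rfloor$. Divide the first $n'=2qL$ indices into consecutive *windows* $W_1,\dots,W_{2q}$ of length $L$. Fewer than $2L$ indices are left over.

*Step 1: color the windows.* For each $p\le q$, use an independent random sign $s_p$ to make one of $W_{2p-1},W_{2p}$ red and the other blue. Indices inherit the color of their window. For $\xi\in[0,1]^n$ define
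$$F(\xi)=\sum_i(1-\xi_i)c_{ii}+\frac1q\sum_{i\text{ red},\ j\text{ blue}}\xi_i\xi_j(c_{ij}+c_{ji}),$$
where the second term is omitted if $q=0$. Let $\xi^0$ equal $1/L$ on the windows and $0$ elsewhere. We claim that, in every coordinate,
$$F(\xi^0)=\Big(1-\frac1L\Big)N(y)+\frac1LN(U)+Q+O(1),\tag{1}$$
where $Q=\sum_{p<p'}s_ps_{p'}Q_{pp'}$ for fixed vectors with $\|Q_{pp'}\|_\infty\le8/q$.

The first term of $F(\xi^0)$ is within 4 of $(1-1/L)N(y)$, because of the leftover indices. If $q=0$, then $\|N(U)/L\|_\infty\le2n/L<4$ and the claim follows. Otherwise, write $\chi_i=\pm1$ for the color of $i$. The second term equals
$$\frac1{Ln'}\sum_{i,j\le n'}c_{ij}-\frac1{2qL^2}\sum_{i,j\le n'}\chi_i\chi_jc_{ij}.$$
The first expression is $N(U)/L+O(1)$, since $n-n'<2L$. In the second, the terms with $i$ and $j$ in the same pair of windows contribute at most 4 in total. The remaining terms form $Q$. This proves (1).

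For fixed $k$, the sum $\sum_tw_tQ_t(k)$ is a polynomial of degree 2 in independent signs. It has mean 0 and variance at most $32\sum_tw_t^2\le32w$. Bonami's inequality [4] says that such a polynomial $P$ satisfies $\|P\|_\nu\le(\nu-1)\|P\|_2$ for all $\nu\ge2$. Take $\nu=\log_2(2r)$ and apply Markov's inequality and a union bound over $k$. With probability at least $1/2$,
$$\Big\|\sum_tw_tQ_t\Big\|_\infty=O(\sqrt w\log r).$$
We repeat the coloring until this holds.

*Step 2: choose the cuts.* With the blue entries of $\xi$ fixed, $F$ is affine in the red entries. The blue entries sum to $q$, so each coefficient has variation at most 6. Round the red entries of $\xi^0$ by Lemma 4, with the windows as groups. Then round the blue entries in the same way, with the red entries fixed at their new values. This changes $\sum_tw_tF_t$ by $O(w\log r)$.

Now $\xi$ is the indicator vector of a set $K$ containing one index from each window.

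*Step 3: resolve the pieces.* Delete the rows $a_i$, $i\in K$, from the multigraph $M\cup M'$. Call the remaining components *pieces*. They are cycles, possibly of length two, and one path for each $i\in K$. This path runs from $b_{\sigma(i)}$ to $b_{i^+}$, where $i^+$ is the next member of $K$ along the cycle of $\sigma$. It may consist of a single column, and $i^+$ may equal $i$.

A run of consecutive indices outside $K$ has length less than $3L$. The rows of a piece form at most two such runs, so a piece has fewer than $6L$ rows.

Each piece has two options: use its edges from $M$, or use its edges from $M'$. On the path of $i$, the first option leaves $b_{i^+}$ free, and we then give this column the color of $i^+$. The second option leaves $b_{\sigma(i)}$ free, and we then give it the color of $i$.

The *vector* of an option is the sum of $v_e$ over the edges it uses. If it frees a column $b$, we add the average of $v_{a_jb}$ over the $q$ indices $j\in K$ whose color is opposite to that of $b$. These vectors have variation $O(L)$. By the definition of $c_{ij}$,
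$$F(\xi)=\sum_{\text{pieces}}\big(\theta\cdot\text{vector of the first option}+(1-\theta)\cdot\text{vector of the second option}\big).$$

We choose one option per piece by Lemma 4, and we need exactly $q$ free columns of each color. For a cycle, or a path where $i$ and $i^+$ have the same color, the two options form a group with values $\theta$ and $1-\theta$.

Call the other paths *mixed*. Since $i\mapsto i^+$ permutes $K$, there are equally many mixed paths with $i$ red and with $i$ blue, say $\mu$ of each. Give each mixed path a single index, meaning that it frees a red column. The value of this index is $1-\theta$ if $i$ is red and $\theta$ if $i$ is blue. Its vector is that of the option freeing a red column, minus that of the other option. All mixed paths of the pair form one group, whose sum is $\mu$.

There are $q-\mu$ paths with $i$ and $i^+$ both red. So rounding frees exactly $q$ red columns, and hence $q$ blue ones. The error of this step is $O(wL\log r)$.

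*Step 4: rematch.* The red rows of $K$ and the free blue columns form a block. So do the blue rows of $K$ and the free red columns. The sum of the chosen vectors is exactly the signature of the chosen edges plus the signatures of the uniform lotteries on these two blocks. Apply Lemma 6 to the blocks of all pairs. This completes each $\widehat M_t$ to a perfect matching, with error $O(w\log r)$.

Adding the errors of the four steps proves the lemma. ◀

▶ **Theorem 10.** *Consider complete lists with ties allowed. Let $0<\varepsilon\le1$, and let $x$ be a lottery with $x_e\ge\varepsilon/n$ for every edge $e$. In expected polynomial time one can find a perfect matching $M$ with*
$$\|N(M)-N(x)\|_\infty=O(\varepsilon^{-1}\log r).$$

**Proof.** Let $D=\lceil\log_2(2r)\rceil$, and let $L_j=\lceil4\cdot2^{j/2}/\varepsilon\rceil$ for $0\le j<D$. Then $\sum_j1/L_j<\varepsilon$, so $\pi=\prod_j(1-1/L_j)$ exceeds $1-\varepsilon$. Hence
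$$x=\pi x'+(1-\pi)U$$
for some lottery $x'$.

By the theorems of Birkhoff and Carathéodory, $N(x')$ is a convex combination of the signatures of at most $r$ perfect matchings. Split each coefficient $\lambda>0$ into $\lceil\lambda2^{D-1}\rceil$ equal parts. This gives at most $2^{D-1}+r\le2^D$ terms, each of weight at most $2^{1-D}$. Add terms of weight zero to reach $2^D$ terms, and place them at the leaves of a complete binary tree.

Give each internal node the total weight of its leaves. At depth $j$ this is at most $2^{1-j}$. For $j=D-1,\dots,0$, obtain a matching for every node of depth $j$ by applying Lemma 9, with $L=L_j$, to the matchings of its two children. Here $\theta_t$ is the first child's share of the weight, and is arbitrary if the weight is zero.

Let $S_j$ be the weighted sum of the signatures at depth $j$. Then $S_D=N(x')$ and
$$S_j-N(U)=\Big(1-\frac1{L_j}\Big)\big(S_{j+1}-N(U)\big)+e_j,\qquad\|e_j\|_\infty=O\big(1+2^{-j/2}\varepsilon^{-1}\log r\big).$$
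The root holds one matching $M$, of weight 1. Unrolling the recurrence gives
$$\|N(M)-N(x)\|_\infty\le\sum_j\|e_j\|_\infty=O(D+\varepsilon^{-1}\log r).\qquad◀$$

The theorem has a consequence for incomplete lists. A bound of this shape, with a higher power of $1/\varepsilon$, also follows from [6].

▶ **Corollary 11.** *Let $x$ be a fractional matching in any bipartite graph with two-sided ranks in $\{1,\dots,r\}$, and let $0<\varepsilon\le1$. Define $N_k$ as before, now for $1\le k\le r$. In expected polynomial time one can find a matching $M$ with $N_k(M)\ge(1-\varepsilon)N_k(x)-O(\varepsilon^{-1}\log r)$ for all $k\le r$.*

**Proof.** Add dummy vertices and edges so that $x$ extends to a lottery $\tilde x$ on a complete bipartite graph. Give every new edge rank $r+1$ at both ends. Apply Theorem 10 to $(1-\varepsilon)\tilde x+\varepsilon U$, and discard the new edges. ◀

## 4 Lower bounds

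Both constructions use the same trade-off: a couple with two middling ranks, against a couple with one better and one worse rank.

Let $T=2^D$, and consider the $T-1$ dyadic intervals $I=\{l+1,\dots,l+2s\}\subseteq\{1,\dots,T\}$ of length at least two. They form a binary tree with $D$ levels. Their midpoints $m_I=l+s$ are distinct. Associate two rank pairs with $I$:

- the *even* pair $(m_I+1,\ m_I+1)$;
- the *uneven* pair $(l+1,\ l+2s+1)$.

The vector $v_e$ of the uneven pair minus that of the even pair is the Haar function $h_I$. It equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere.

We pad the instances so that no list skips a rank. There are *padding* rows $a'_1,\dots,a'_r$ and columns $b'_1,\dots,b'_r$. Every row gives $b'_k$ rank $k$, and every column gives $a'_k$ rank $k$. Some non-padding rows are *special*. An edge is *active* if it joins a special row to a non-padding column. We will specify the ranks on active edges, and all remaining ranks are $r$. For every lottery $x$ and every $k<r$,
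$$N_k(x)=2k+\sum_{e\text{ active}}x_ev_e(k).\tag{2}$$

▶ **Theorem 12.** *For every $r\ge3$ there are complete lists with ties, each using all the ranks $1,\dots,r$, such that every perfect matching $M$ has a coordinate $k$ with*
$$N_k(M)\le N_k(U)-\tfrac12\lfloor\log_2(r-1)\rfloor+1 .$$

**Proof.** Let $D=\lfloor\log_2(r-1)\rfloor$ and $n=2r^2+r$. Create one special row for each interval $I$. Its edges to half of the non-padding columns carry the even pair of $I$, and its edges to the other half carry the uneven pair. Let $\bar v_I$ be the average of the vectors of these two pairs.

In $U$, this row contributes $(1-r/n)\bar v_I$ to the sum in (2). In $M$, it contributes $\bar v_I\pm h_I/2$ or $0$. In either case its contribution is at most $\bar v_I+\chi_Ih_I/2$, coordinatewise, for some sign $\chi_I$. Hence
$$N_k(M)-N_k(U)\le\frac12\sum_I\chi_Ih_I(k)+\frac{2r(T-1)}n\le\frac12\sum_I\chi_Ih_I(k)+1 .$$
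Descend the tree, always entering the half of $I$ on which $\chi_Ih_I=-1$. This ends at a coordinate $k$ where the sum equals $-D$. ◀

To gain a factor $1/\varepsilon$, we replace each special row by a long cycle. A matching can break a cycle using one outside edge. So we add ranks that count these edges and prevent the broken cycles from clustering.

▶ **Theorem 13.** *There is a constant $c_1$ such that the following holds whenever $0<\varepsilon\le1/8$ and $r\ge c_1\varepsilon^{-3}$. There are complete lists with ties, each using all the ranks $1,\dots,r$, and a lottery $x$ with all $x_e\ge\varepsilon/n$, such that every perfect matching $M$ satisfies*
$$\|N(M)-N(x)\|_\infty=\Omega\left(\frac{\varepsilon^{-1}\log r}{\sqrt{\log(\varepsilon^{-1}\log r)}}\right).$$

**Proof.** Let
$$D=\lfloor\log_2(r/3)\rfloor,\quad L=\lfloor1/(4\varepsilon)\rfloor\ge2,\quad n=LTr,\quad d=\lceil\log_2(16LD)\rceil .$$
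If $c_1$ is large enough, then $D\ge2d$.

For each interval $I$, take $L$ new special rows and $L$ new non-padding columns, and join them in a cycle of length $2L$. The edges of one perfect matching of this cycle carry the even pair of $I$. The edges of the other carry the uneven pair.

Every other active edge at a row of $I$ is a *chord* of $I$. It carries the ranks $T+1+m_I$ and $2T+\nu_I$, where $\nu_I\in\{1,\dots,T-1\}$ is the position of $I$ in the breadth-first, left-to-right order of the tree. All ranks on active edges are at most $3T-1<r$.

Let $x^0$ equal $1/2$ on the cycles and be a perfect matching on the other vertices. Put $x=(1-\varepsilon)x^0+\varepsilon U$.

Fix $M$, and write $\Delta=N(M)-N(x)$ and $\mathcal E=\max\{1,\|\Delta\|_\infty\}$. It suffices to prove $\mathcal E=\Omega(LD/\sqrt d)$, since this bound exceeds 1 for large $c_1$. We may assume $\mathcal E\le LD$.

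At the rows of $I$, let $\alpha_I,\beta_I,\gamma_I,\zeta_I$ be the numbers of even edges, uneven edges, chords and non-active edges in $M$. A prime denotes this number minus the corresponding weight in $x$. Thus $\alpha'_I+\beta'_I+\gamma'_I+\zeta'_I=0$. In $x$, the uneven edges of $I$ have weight between $L/4$ and $L/2$, and the chords of $I$ have weight at most $\varepsilon L\le1/4$. The non-active edges at all special rows together have weight at most $\varepsilon LTr/n\le1$.

We read three facts from (2).

1. We have $\Delta(3T-1)=-2\sum_I\zeta'_I$. So $\sum_I\zeta_I\le2\mathcal E$ and $\sum_I|\zeta'_I|\le3\mathcal E$.
2. Consider a set of intervals that is consecutive in the order of the $m_I$, or in the order of the $\nu_I$. The sum of $\gamma'_I$ over this set is a difference of two coordinates of $\Delta$. So it is at most $2\mathcal E$ in absolute value.
3. For $k\le T$ we have $\Delta(k)=\sum_I\beta'_Ih_I(k)-2\sum_{I:\,m_I<k}(\gamma'_I+\zeta'_I)$.

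Together they give
$$\Big|\sum_I\beta'_Ih_I(k)\Big|\le11\mathcal E\quad\text{for all }k\le T.\tag{3}$$

Call $I$ *broken* if $\gamma_I+\zeta_I>0$. If $I$ is unbroken, then $M$ contains one of the two perfect matchings of its cycle, so $|\beta'_I|\ge L/4$. In all cases $|\beta'_I|\le L$. By facts 1 and 2, among $m$ intervals that are consecutive in breadth-first order, at most $m/4+4\mathcal E$ are broken. For $m\ge2^d\ge16\mathcal E$, this is at most half of them.

Fix an interval $I$ of length at least $2^{2d}$. Let $X(k)=\sum_J\beta'_Jh_J(k)$, where $J$ runs over the top $2d$ levels of the subtree of $I$, and let $k$ be uniform in $I$. Level by level, $X$ is a martingale with mean zero and increments bounded by $L$. Azuma's inequality gives $\mathbb EX^4=O(d^2L^4)$.

On each of the last $d$ of these levels, at least half of the intervals are unbroken. By orthogonality, $\mathbb EX^2\ge dL^2/32$. Hölder's inequality now gives
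$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}=\Omega(L\sqrt d).$$
Since $\mathbb EX=0$, we have $X\le-\Omega(L\sqrt d)$ on some dyadic subinterval of length $2^{-2d}|I|$.

Start at the root and pass to such a subinterval $\lfloor D/(2d)\rfloor$ times. The Haar terms of the remaining levels have mean zero on the last subinterval, so their sum is nonpositive at some point $k$ of it. At this $k$, the sum in (3) is at most $-\Omega(LD/\sqrt d)$. ◀

## 5 The signature of a fair matching

In this section the lists are complete and strict. By Corollary 8, some matching has average rank $n/2+O(\log n)$ and gives the $2j$-th best-off vertex rank $j+O(\log(j+1))$. We now determine the corresponding guarantees of a fair matching.

We call the edges $(a_i,b_i)$ of a given perfect matching *couples*, and refer to the edge $(a_i,b_{i'})$ as the *cell* $(i,i')$. Put
$$R_j=\sqrt{(n^2+j^2)/2}.$$

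▶ **Theorem 14.** *Let $n\ge5$ and $1\le j\le n$. For complete strict lists, every fair matching has at least $j$ couples in which both ranks are at most $\lceil R_j\rceil$. For some such lists, every fair matching has at least $n-j+1$ couples in which both ranks equal $\lfloor R_j\rfloor-2$.*

**Proof.** *The guarantee.* Let $M$ be fair and let $\rho=\lceil R_j\rceil$. We may assume $\rho<n$. Call a cell *good* if both its ranks are at most $\rho$, and *bad* otherwise. Let $g$ be the number of good couples.

Draw an arc $i\to i'$ for each good cell $(i,i')$ with $i\ne i'$. No bad couple lies on a directed cycle. Otherwise, rotating partners along that cycle would increase $N_\rho$ without decreasing any $N_k$ with $k>\rho$.

Number the couples so that the strong components are intervals and all arcs between components go from larger to smaller indices. Then a cell $(i,i')$ with $i\le i'$ is bad whenever couple $i$ or couple $i'$ is bad. There are $\binom{n+1}2-\binom{g+1}2$ such cells.

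Put $\kappa=n-\rho$. At most $\binom{\kappa+1}2$ of these cells lie in the last $\kappa$ rows, and at most as many lie in the first $\kappa$ columns. Each of the others is given a rank above $\rho$ by one of the other $2\rho$ vertices. Each vertex has only $\kappa$ such ranks. Therefore
$$\binom{n+1}2-\binom{g+1}2\le\kappa(\kappa+1)+2\rho\kappa=n(n+1)-\rho(\rho+1).$$
So $g(g+1)\ge2\rho(\rho+1)-n(n+1)\ge j^2+2\rho-n>j(j-1)$, which gives $g\ge j$.

*The construction.* Now let
$$\rho=\lfloor R_j\rfloor-2\ge1,\quad\mu=n-\rho-1,\quad g=j-1,\quad t=\lfloor(n-g)/2\rfloor,$$
and let $C=\{t+1,\dots,t+g\}$. Let $S$ consist of the cells $(i,i')$ with $i<i'$ whose indices are not both in $C$. We claim that each cell of $S$ can be assigned to its row or its column so that no vertex receives more than $\mu+1$ cells.

Suppose $\mu\ge t$. Assign the cells in the last $n-g-t\le t+1$ columns to their rows. The other cells of $S$ lie in the first $t$ rows, and we assign them to their columns.

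Suppose $\mu<t$. By Hall's theorem, it suffices to show that
$$\Phi(X,Y)=|S\cap(X\times Y)|-\mu(|X|+|Y|)\le0$$
for all sets $X$ of rows and $Y$ of columns. Assume that the maximum of $\Phi$ is positive, and take a maximizer with $|X|+|Y|$ smallest. The rows of $S$ are nested suffixes and its columns are nested prefixes. So we may take $X$ to be an initial segment and $Y$ a final segment.

By minimality, every row of $X$ and every column of $Y$ has more than $\mu$ cells in $S\cap(X\times Y)$. In particular $|X|,|Y|>\mu$. By maximality, $X$ then consists of all rows with more than $\mu$ cells in $S$, namely the first $\rho$ rows. Likewise $Y$ consists of the last $\rho$ columns. Hence
$$\Phi(X,Y)=\binom n2-\binom g2-\mu(\mu+1)-2\mu\rho=\Big(\rho+\frac12\Big)^2-\frac{(n-\frac12)^2+(j-\frac32)^2}2 .$$
By the triangle inequality, the square root of the last fraction is at least $R_j-\frac32\ge\rho+\frac12$. So $\Phi(X,Y)\le0$, a contradiction. This proves the claim.

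Let each vertex give its assigned cells ranks above $\rho$. Let $a_i$ and $b_i$ give each other rank $\rho$, and fill in the lists arbitrarily. The identity matching has worst rank $\rho$, so every fair matching avoids $S$. A permutation that avoids $S$ fixes $1,\dots,t$, maps $C$ onto itself, and fixes all later indices. It therefore contains $n-g=n-j+1$ couples with ranks $(\rho,\rho)$. ◀

For $j=1$, the fair matching in this construction is unique and gives every vertex rank $n/\sqrt2-O(1)$. The average rank can be worse still.

▶ **Theorem 15.** *For complete strict lists with $n\ge2$, the average rank in a fair matching is at most $(3n+1)/4$. For some such lists, the fair matching is unique and has average rank at least $3n/4-1$.*

**Proof.** Take two couples of a fair matching, and let $\rho$ be the worst of their four ranks. Exchanging partners cannot make all four ranks smaller than $\rho$. So one of the four vertices ranks the partner it would receive below its present one. Counting over all pairs of couples gives
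$$\sum_{u\in A\cup B}\big(n-\text{rank of the partner of }u\big)\ge\binom n2 ,$$
which is the upper bound.

For the construction, let $m_i=\max\{i,n+1-i\}$, and let $a_i$ and $b_i$ give each other rank $m_i-1$. For $i<i'$, prescribe one further rank:

- if $i+i'>n$, then $a_i$ gives $b_{i'}$ rank $i'$;
- otherwise, $b_{i'}$ gives $a_i$ rank $n+1-i$.

In both cases the prescribed rank is $\max\{i',n+1-i\}$, which is at least $m_i$ and $m_{i'}$. So no list has a repeated rank, and the lists can be completed.

Consider any permutation other than the identity, and let $i$ and $i'$ be the smallest and largest indices that it moves. It uses cells above the diagonal in row $i$ and in column $i'$. Hence some moved vertex gets rank at least $\max\{i',n+1-i\}$. In the identity matching, every moved vertex has a strictly smaller rank than this. So the identity is the unique fair matching. Its average rank is $\frac1n\sum_im_i-1\ge3n/4-1$. ◀
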